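# SPARSITY ALONG LINES DETERMINES THE SAMPLE COMPLEXITY OF COMPRESSIVE TRANSMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Poisson regression whose design is the X-ray transform of a grid of $p$ voxels. The amount of data needed is governed by the ratio $k$ of the optical depth to the smallest contrast, rather than by the number $s$ of occupied voxels. For entries of comparable size, $k$ is of the order of the largest number of occupied voxels on a line. For every non-negative object of bounded optical depth, regularized maximum-likelihood is consistent once the number of random views grows faster than $k\log(ep/s)$. For evenly spread objects this amounts to about $s\log(ep/s)$ rays. The support is recovered exactly from $O(k\log^2p)$ views. The number of rays is optimal up to logarithmic factors, and the photon dose for estimation has the optimal order. No incoherence, irrepresentability or randomness of the object is assumed.

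***Index Terms*—** Transmission tomography, X-ray transform, Poisson regression, ℓ₁-regularization, variable selection, sample complexity

## 1. INTRODUCTION

Li and Cevher [15] analyzed the ℓ₁-regularized maximum-likelihood (ML) estimator for Poisson regression in order to justify its use in transmission tomography. Their guarantee requires $n\gg s^2\log^2p$ rays and two conditions on the Hessian, which are not verified for any scanner. This leaves open how many rays and photons are needed when the design consists of actual line integrals. Such a design is sparse and non-negative, and neighboring columns have correlation of order one.

This paper answers the question up to logarithmic factors, in every dimension $d\ge2$. Our contributions are as follows.

1. We prove that ML with an ℓ₁ penalty and a small quadratic penalty is consistent from $m\gg k\log(ep/s)$ random parallel-beam views (Theorem 4.1). For an evenly spread $N\times N$ image with $N^{3/2}$ occupied pixels, about $\sqrt N\log N$ views suffice. A guarantee with $m\gtrsim s$ gives no saving for such an image.

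2. For independent random rays, the quadratic penalty can be dropped, and a single draw of the rays serves all objects (Theorem 4.2).

3. We recover the support exactly, with an ℓ∞ error bound, from $O(k\log^2p)$ views (Theorem 4.3).

4. We show that every non-adaptive design needs the equivalent of $ck$ views and $ck^2\log(p/s)$ photons per voxel (Theorem 4.4).

### Notations

Inequalities, $|v|$, and the positive and negative parts $v_\pm\ge0$ are taken entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_{\mathcal S}$ for the indicator of $\mathcal S$, and $v_{\mathcal S}$, $M_{\mathcal S,\mathcal S}$ for restrictions. For a matrix, $\|M\|_2$ is the spectral norm. The positive constants $c,C$ depend only on $d$ and on the bound $\tau$ in Assumption 1, and may change between occurrences. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small.

## 2. RELATED WORKS

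Recent analyses of exponential measurement models use Gaussian designs [9, 11, 14]. Both realistic designs and Poisson noise are listed as open problems in [9].

For the Radon transform itself, Alberti, Felisi, Santacesaria and Trapasso [2] prove stable recovery of signals with $s$ non-zero wavelet coefficients from $m\gtrsim s$ random views, up to logarithms. They assume a continuous detector and bounded noise, and they ask about discrete detectors and statistical noise. We treat both, in the voxel basis, and replace $s$ by $k$. Petra and Schnörr [16] analyze random supports in special geometries with few directions.

Jørgensen and Sidky [13] found numerically that tomographic matrices perform almost like Gaussian ones on unstructured sparse images, and that the shape of the support matters. Our results account for both effects at the level of scaling.

For isotropic block sampling, Adcock, Boyer and Brugiapaglia [1] obtain bounds linear in an abstract analogue of $k$, assuming that the signal has random signs. Attenuation coefficients are non-negative, so this assumption fails here. The bounds for arbitrary signs in [6] involve a second parameter, which can be as large as the square of the first. Counting non-zero entries along lines also appears in [6], for Fourier sampling along parallel lines.

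Our proofs borrow several ideas. The dual vectors of Lemma 5.1 are a single-scale version of vaguelettes [10]. Theorem 4.1 combines the elastic net [19], a source-condition argument [7], and Catoni's device for estimating a mean [8]. Lemma 5.2 uses Maurey's random sparsification, as in the margin bounds of [17]. Theorem 4.3 uses iterative hard thresholding [4], fresh batches as in [12], and empirical Bernstein thresholds [3].

## 3. PROBLEM FORMULATION

Let $N\ge2$ and $p=N^d$. The voxels are the cubes $Q_j=j+[-\frac12,\frac12)^d$, $j\in\{1,\dots,N\}^d$. For a line $\ell$, let $a_j(\ell)\in[0,\sqrt d]$ be the length of $\ell\cap Q_j$. Define
$$\|v\|_X:=\sup_\ell\,\langle a(\ell),|v|\rangle .$$
Summing over axis-parallel lines gives $\|v\|_1\le N^{d-1}\|v\|_X$.

The object is $\theta^\natural\in\mathbb R^p$, with support $\mathcal S$. We assume throughout that its optical depth is bounded.

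**Assumption 1.** We have $\theta^\natural\ge0$ and $\|\theta^\natural\|_X\le\tau$.

Write a line as $\ell=(\omega,x)$, with unit direction $\omega$ and offset $x\in\omega^\perp$. Let $d\nu=dx\,d\omega$, where $d\omega$ is the uniform probability on the sphere. Then $\int a_j\,d\nu=1$. The set $\mathcal L$ of lines meeting the grid has $\nu(\mathcal L)\asymp N^{d-1}$. The measured lines $\ell_1,\dots,\ell_n$ are chosen in one of two ways.

*Random views.* Put $h=d^{-1/2}$. For each $\omega$, fix measurably a cubic lattice $\Gamma_\omega\subset\omega^\perp$ of spacing $h$. A view $V$ consists of the lines $(\omega,x)\in\mathcal L$ with $x\in\Gamma_\omega+x_0$. Here $\omega$ is uniform, and the detector shift $x_0$ is uniform in a lattice cell. We take $m$ independent views and set $w=h^{d-1}/m$.

*Random rays.* We take $n$ independent lines from the normalized restriction of $\nu$ to $\mathcal L$. We set $m=n/\nu(\mathcal L)$, assumed at least $1$, and $w=1/m$.

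In both cases $n\asymp mN^{d-1}$, and the measure $\nu_n:=w\sum_i\delta_{\ell_i}$ has mean $\nu|_{\mathcal L}$.

Write $a_i=a(\ell_i)$. Given the lines, the counts $y_i$ are independent Poisson variables with means $\lambda_i=Ie^{-\langle a_i,\theta^\natural\rangle}$, where $I>0$ is the known source intensity. The *dose* $D:=mI$ is, up to constants, the mean number of photons aimed at a voxel. Define
$$f(\theta):=\frac wI\sum_{i=1}^n\Big[y_i\langle a_i,\theta\rangle+Ie^{-\langle a_i,\theta\rangle}\Big],$$
$$\hat\theta\in\arg\min_{\theta\ge0}\Big\{f(\theta)+\rho\|\theta\|_1+\frac\gamma2\|\theta\|_2^2\Big\}.$$
For $\gamma=0$, this is the estimator of [15] with the physical positivity constraint. We write $\Lambda:=\log(mp)$.

## 4. MAIN RESULTS

**Theorem 4.1.** *Consider random views. Suppose $|\mathcal S|\le s$, where $1\le s\le p$, and put $L=\log(ep/s)$. If $D\ge L$, $0<\gamma\le c$ and*
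$$\rho\ge C\Big(\frac Lm+\sqrt{\frac LD}\Big),$$
*then*
$$\mathbb E\|\hat\theta-\theta^\natural\|_2^2\le C\Big(\gamma\|\theta^\natural\|_2^2+\frac{\rho\sqrt s}{\gamma}\|\theta^\natural\|_2+\frac{s\rho^2}{\gamma^2}\Big).$$

**Theorem 4.2.** *Consider random rays. Suppose $m\ge C\Lambda$, $D\ge\log p$, $\gamma=0$ and*
$$\rho\ge C\Big(\frac{\Lambda^3}m+\sqrt{\frac{\log p}D}\Big).$$
*With probability at least $1-2/p$, the rays have the following property. For every $\theta^\natural$ satisfying Assumption 1, with probability at least $1-1/p$ over the counts, every minimizer obeys*
$$\|\hat\theta-\theta^\natural\|_1\le C\sum_j\min\{\theta^\natural_j,\rho\}.$$

The choice of $\rho$ in Theorem 4.2 does not involve the sparsity level.

**Theorem 4.3.** *Consider random views. Suppose that the non-zero entries of $\theta^\natural$ are at least $\vartheta>0$, and that $\|\theta^\natural\|_X\le k\vartheta$ with $k\ge1$. If*
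$$m\ge Ck\Lambda^2,\qquad D\ge C\Lambda^2/\vartheta^2,\qquad I\ge C\Lambda,$$
*then, with probability at least $1-C/p$, the thresholded backprojection estimator $\theta^T$ of Section 5.4 satisfies*
$$\operatorname{supp}(\theta^T)=\mathcal S,\qquad\|\theta^T-\theta^\natural\|_\infty\le\frac{C\Lambda}{\sqrt D}+\frac\vartheta p.$$

**Definition 4.1.** The class $\Theta(k)$ consists of the objects that satisfy Assumption 1 and whose non-zero entries are at least $\tau/k$.

For such an object, $\|\mathbf 1_{\mathcal S}\|_X\le k$. Conversely, an object with comparable non-zero entries and optical depth comparable to $\tau$ lies in $\Theta(k)$ for some $k\asymp\|\mathbf 1_{\mathcal S}\|_X$.

With $s=|\mathcal S|$, we always have $k\ge s/N^{d-1}$. We call the object *evenly spread* if $k\asymp s/N^{d-1}$. By (11) below, most supports of size $s\ge N^{d-1}\log p$ carry such objects.

**Definition 4.2.** An estimator is consistent in estimation, for a given norm, if its error divided by the norm of $\theta^\natural$ tends to zero in probability. It is consistent in variable selection if its support equals $\mathcal S$ with probability tending to one.

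**Corollary 4.1.** *Let $N\to\infty$, $\log m=O(\log p)$, $0\ne\theta^\natural\in\Theta(k)$ and $s=|\mathcal S|$. Take the smallest $\rho$ allowed by the relevant theorem.*

1. *For random views with $m\gg k\log(ep/s)$ and $D\gg k^2\log(ep/s)$, the estimator $\hat\theta$ with $\gamma=\sqrt{k\rho}$ is consistent in ℓ₂. For evenly spread objects, the condition on $m$ reads $n\gg s\log(ep/s)$.*
2. *For random rays with $m\gg k\log^3p$ and $D\gg k^2\log p$, the estimator $\hat\theta$ with $\gamma=0$ is consistent in ℓ₁.*
3. *For random views with $m\gg k\log^2p$, $D\gg k^2\log^2p$ and $I\gg\log p$, the estimator $\theta^T$ is consistent in variable selection.*

Indeed, $\|\theta^\natural\|_2\ge\tau\sqrt s/k$ and $\|\theta^\natural\|_1\ge\tau s/k$. The relative mean squared error in part 1 is therefore $O(\sqrt{k\rho})$, and the relative error in part 2 is $O(k\rho)$. Part 3 is Theorem 4.3 with $\vartheta=\tau/k$.

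**Theorem 4.4.** *Consider any lines $\ell_i$ and source intensities $I_i$, possibly random, chosen independently of the object and before the counts are observed. Suppose that one of the following holds almost surely:*

*(a) $C\le k\le N$ and $n\le ckN^{d-1}$;*

*(b) $C\log p\le k\le N$, $1\le s\le ckN^{d-1}$ and $\sum_iI_i\le ck^2N^{d-1}\log(p/s)$.*

*Then for every support estimator $\hat{\mathcal S}$ there is $\theta^\natural\in\Theta(k)$, with entries at most $2\tau/k$, such that*
$$\mathbb P\big\{|\hat{\mathcal S}\,\triangle\,\mathcal S|>|\mathcal S|/16\big\}\ge1/16 .$$
*In case (a) one can take $|\mathcal S|\le k^d$, and the conclusion holds even for noiseless line integrals. In case (b) one can take $|\mathcal S|=s$.*

Thresholding an estimator at $\tau/(2k)$ shows that estimation consistency also fails under (a) or (b). Thus the dose in Corollary 4.1(1) has the optimal order, and the other conditions on $m$ and $D$ are optimal up to logarithms. Case (a) also shows that no guarantee of the form $n\approx s\log p$ can cover all supports: in the plane, order $\sqrt{sp}$ rays can be necessary.

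*Remark.* We do not know whether $\gamma=0$ suffices for whole views. We also do not claim that the support of $\hat\theta$ itself is exact. Our constants grow exponentially with $\tau$.

## 5. PROOFS

Four lemmas are stated where they are needed and proved in Section 6.

### 5.1. Preliminaries

The first lemma is an exact filtered backprojection formula for voxel images.

**Lemma 5.1.** *There is a measurable map $\ell\mapsto b(\ell)\in\mathbb R^p$ such that, for all $v$, $\ell$, $j$ and all views $V$:*

*(a) $\int b\,a^{\top}d\nu=\mathrm{Id}$;*

*(b) $\int\langle b,v\rangle^2d\nu\le C\|v\|_2^2$;*

*(c) $\langle|b(\ell)|,|v|\rangle\le C\|v\|_X$;*

*(d) $\sum_{\ell\in V}|b_j(\ell)|\le C$.*

Only boundedly many lines of a view meet a voxel. Fix a constant $K\ge2$ such that $h^{d-1}\sum_{\ell\in V}a_j(\ell)\le K$ for all $V$ and $j$.

We have $\nabla f(\theta^\natural)=(w/I)\sum_i(y_i-\lambda_i)a_i$, with $\lambda_i\le I$ and $w\le1/m$. Suppose $\int a_j\,d\nu_n\le K$, which always holds for views. Since $e^u-1-u\le u^2$ for $|u|\le1$, the Poisson moment generating function gives
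$$\mathbb E\big[e^{t\nabla_jf(\theta^\natural)}\mid\text{lines}\big]\le e^{Ct^2/D},\qquad|t|\le D/\sqrt d.\tag{1}$$

Let $\Phi(x)=\min\{x^2,|x|\}$ and $c_0=e^{-\tau}/3$. We have $e^{-x}-1+x\ge\Phi(x)/3$ for all real $x$. Comparing the objective at $\hat\theta$ and at $\theta^\natural$, we find that $v=\hat\theta-\theta^\natural$ satisfies
$$c_0\int\Phi(\langle a,v\rangle)\,d\nu_n+\big\langle\nabla f(\theta^\natural)+\rho\mathbf 1+\gamma\theta^\natural,v\big\rangle+\frac\gamma2\|v\|_2^2\le0.\tag{2}$$

### 5.2. Proof of Theorem 4.1

We approximate $\gamma\theta^\natural$ by a combination of the measured rows. Hoeffding's inequality would require about $k^2\log p$ views for a two-sided approximation. Since $\hat\theta\ge0$, only an upper bound is needed at each voxel, and a quadratic correction provides one. Define
$$g=\gamma\langle b,\theta^\natural\rangle,\qquad\tilde g=g-Kg^2,\qquad\eta=\int\tilde g\,a\,d\nu_n .$$
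By Lemma 5.1,
$$\int g\,a\,d\nu=\gamma\theta^\natural,\qquad\int g^2d\nu\le C\gamma^2\|\theta^\natural\|_2^2,\qquad|g|\le C\gamma.$$
For $\gamma\le c$ we thus have $K|g|\le1/2$ and $|\tilde g|\le2|g|\le c_0$.

Fix $j$. For a single view put $U=h^{d-1}\sum_{\ell\in V}a_j(\ell)g(\ell)$. Then $\mathbb EU=\gamma\theta^\natural_j$ and $|U|\le1/2$. By Cauchy–Schwarz, $U^2\le Kh^{d-1}\sum_{\ell\in V}a_jg^2$. This view therefore contributes at most $U-U^2\le\log(1+U)$ to $m\eta_j$. By independence,
$$\mathbb Ee^{m\eta_j}\le(1+\gamma\theta^\natural_j)^m\le e^{m\gamma\theta_j^\natural}.$$
Jensen's inequality then gives $\mathbb Ee^{t(\eta_j-\gamma\theta^\natural_j)}\le1$ for $0\le t\le m$.

Set $\zeta=\eta-\gamma\theta^\natural-\nabla f(\theta^\natural)$ and $t=\min\{m,c\sqrt{DL}\}$. Since $L\le D$, inequality (1) applies and gives $\mathbb Ee^{t\zeta_j}\le e^L$. The hypothesis on $\rho$ ensures $t\rho\ge2L$. Using $x_+^2\le e^x$, we find that $z=(\zeta-\rho\mathbf 1)_+$ satisfies
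$$\mathbb E\|z\|_2^2\le p\,t^{-2}e^{L-t\rho}\le s\rho^2.\tag{3}$$

For $|u|\le c_0$ and all $x$, we have $c_0\Phi(x)+ux\ge-u^2/(4c_0)$. Apply this in (2) with $u=\tilde g(\ell_i)$. Since $\hat\theta\ge0$,
$$\begin{aligned}\frac\gamma2\|v\|_2^2&\le C\int g^2d\nu_n+\langle\zeta-\rho\mathbf 1,\hat\theta-\theta^\natural\rangle\\&\le C\int g^2d\nu_n+\|z\|_2\big(\|v\|_2+\|\theta^\natural\|_2\big)+\rho\|\theta^\natural\|_1-\langle\zeta,\theta^\natural\rangle .\end{aligned}$$
The optical depth controls the cost of the correction:
$$-\mathbb E\langle\zeta,\theta^\natural\rangle=K\int g^2\langle a,\theta^\natural\rangle\,d\nu\le K\tau\int g^2d\nu\le C\gamma^2\|\theta^\natural\|_2^2.$$
Finally, use $\|z\|_2\|v\|_2\le\frac\gamma4\|v\|_2^2+\|z\|_2^2/\gamma$ and $\|\theta^\natural\|_1\le\sqrt s\|\theta^\natural\|_2$. Taking expectations and applying (3) proves the theorem. □

### 5.3. Proof of Theorem 4.2

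The next lemma takes the place of the Hessian assumptions of [15].

**Lemma 5.2.** *For random rays, the following holds with probability at least $1-1/p$. Every $v$ with $\|v_-\|_X\le\tau$ and $\|v\|_1\le4\tau p$ satisfies*
$$\|v_-\|_2^2\le C\int\Phi(\langle a,v\rangle)\,d\nu_n+\frac{C\Lambda^3}m\|v\|_1 .$$

By Chernoff's bound, $\max_j\int a_j\,d\nu_n\le2$ except with probability $pe^{-m/(3\sqrt d)}\le1/p$. Fix rays for which this and Lemma 5.2 hold. Neither event involves $\theta^\natural$.

Apply (1) with $t=\pm c\sqrt{D\log p}$ and take a union bound over $j$. This gives $\|\nabla f(\theta^\natural)\|_\infty\le\rho/2$ with probability at least $1-1/p$. Since $\langle\mathbf 1,v\rangle=\|v\|_1-2\|v_-\|_1$, inequality (2) yields
$$c_0\int\Phi(\langle a,v\rangle)\,d\nu_n+\frac\rho2\|v\|_1\le2\rho\|v_-\|_1 .$$

Positivity gives $v_-\le\theta^\natural$. Hence $\|v_-\|_X\le\tau$ and $\|v\|_1\le4\|\theta^\natural\|_1\le4\tau p$, so Lemma 5.2 applies. As $\rho\ge C\Lambda^3/m$, we obtain
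$$\frac\rho4\|v\|_1\le\sum_j\big[2\rho(v_-)_j-c(v_-)_j^2\big]\le\sum_j\min\{2\rho\theta_j^\natural,\rho^2/c\}.\qquad\square$$

### 5.4. Proof of Theorem 4.3

**The estimator.** Clip each count $y_\ell$ to the interval $[\lfloor e^{-\tau}I/2\rfloor,\lceil2I\rceil]$, and call the result $\bar y_\ell$. Let $H(y)=\sum_{r=1}^y1/r$, and let $c_E$ be Euler's constant. Put
$$Z_\ell=\log I+c_E-H(\bar y_\ell),\qquad\varepsilon_\ell=Z_\ell-\langle a(\ell),\theta^\natural\rangle .$$

Form $T=\lceil\Lambda\rceil$ disjoint batches of $q=\lfloor m/T\rfloor$ views. For a family $G=(G_1,\dots,G_q)$ of vectors in $\mathbb R^p$, define the seminorms
$$\sigma_j(G)=\frac{2\sqrt\Lambda}q\Big(\sum_{r=1}^qG_{r,j}^2\Big)^{1/2}.$$
Start from $\theta^0=0$. In round $t$, with views $V_1,\dots,V_q$, compute
$$G_r=h^{d-1}\sum_{\ell\in V_r}\big(Z_\ell-\langle a(\ell),\theta^{t-1}\rangle\big)b(\ell),\qquad\tilde\theta=\theta^{t-1}+\frac1q\sum_rG_r .$$
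Put $W_j=\sigma_j(G)+\vartheta/8$. Set $\theta^t_j=\tilde\theta_j$ if $\tilde\theta_j>2W_j$, and $\theta_j^t=0$ otherwise.

The threshold rises wherever streak artifacts concentrate, which prevents false selections. The variance bound (4) below shows that streaks cannot concentrate on much of the support.

For a view $V$, let
$$M=h^{d-1}\sum_{\ell\in V}b(\ell)a(\ell)^\top,\qquad F=h^{d-1}\sum_{\ell\in V}b_{\mathcal S}(\ell)b_{\mathcal S}(\ell)^\top .$$
The hypotheses of the theorem imply $\|\mathbf 1_{\mathcal S}\|_X\le k$.

**Lemma 5.3.** *We have $\mathbb EM=\mathrm{Id}$. For all $v$ and $j$, we have $\|Mv\|_\infty\le C\|v\|_X$, $\|M_{j,\mathcal S}\|_2^2\le Ck$, and*
$$\mathbb E\|(Mv)_{\mathcal S}\|_2^2\le Ck\|v\|_2^2.\tag{4}$$
*With probability at least $1-4pe^{-cq/k}$, the averages $\bar M,\bar F$ over $q$ independent views satisfy*
$$\|(\mathrm{Id}-\bar M)_{\mathcal S,\mathcal S}\|_2\le\tfrac12,\qquad\|\bar F\|_2\le C.\tag{5}$$

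**Lemma 5.4.** *Let $I\ge C\Lambda$. Given the lines, for every $\beta\in\mathbb R^n$ and $u\ge1$,*
$$\mathbb P\big\{|\langle\beta,\varepsilon\rangle|>C\|\beta\|_2\sqrt{u/I}\big\}\le2e^{-u}.$$

**Step 1: separating the noise.** Let $v^t=\theta^\natural-\theta^t$. In round $t$ we have $G_r=M_rv^{t-1}+\zeta_r$, where $\zeta_r=h^{d-1}\sum_{\ell\in V_r}\varepsilon_\ell b(\ell)$. A bar denotes the average over the batch. We write $\sigma_j(Mv)$ for the seminorm of the family $(M_rv)_r$.

Define vectors $o^t$ supported on $\mathcal S$ by
$$o^0=0,\qquad o^t_{\mathcal S}=\big[(\mathrm{Id}-\bar M)o^{t-1}-\bar\zeta\,\big]_{\mathcal S}.$$
We claim that, with probability at least $1-C/p$, in every round and for every $j$,
$$|\bar\zeta_j|,\ \ \sigma_j(\zeta),\ \ |o^t_j|,\ \ \sigma_j(Mo^{t-1})\ \le\ \delta:=C\sqrt{\frac\Lambda{qI}}.\tag{6}$$

Since $q\ge Ck\Lambda$, (5) holds for all batches with probability at least $1-C/p$. Condition on such views. We apply Lemma 5.4 to three kinds of linear forms in $\varepsilon$.

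- By Lemma 5.1(d), the coefficient vector of $\bar\zeta_j$ has norm at most $C/\sqrt q$. Take $u=2\Lambda$.
- For a unit vector $x\in\mathbb R^q$, the coefficient vector of $\sum_rx_r\zeta_{r,j}$ has norm at most $C$. Take $u=2q+2\Lambda$ and a $\frac12$-net of size at most $5^q$. This gives $\sum_r\zeta_{r,j}^2\le Cq/I$, and hence the bound on $\sigma_j(\zeta)$.
- For $x$ supported on $\mathcal S$, the coefficient vector of $\langle x,\bar\zeta\rangle$ has squared norm $h^{d-1}x_{\mathcal S}^\top\bar Fx_{\mathcal S}/q\le C\|x\|_2^2/q$. Unrolling the recursion and using (5), the same bound holds for $\langle x,o^t\rangle$, up to a factor $\sum_{i\ge0}4^{-i}$. Take $u=2\Lambda$. Coordinate vectors $x$ give the bound on $|o_j^t|$. The rows $(M_r)_{j,\mathcal S}$ give $|(M_ro^{t-1})_j|\le C\sqrt{k\Lambda/(qI)}$, which bounds $\sigma_j(Mo^{t-1})$ because $q\ge k\Lambda$.

Counting each net as one event, there are at most $4mp$ events. Each fails with probability at most $2e^{-2\Lambda}$. This proves (6). The dose hypothesis gives $\delta\le C\Lambda/\sqrt D\le\vartheta/48$.

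**Step 2: no false selections.** We use the empirical Bernstein inequality [3, Theorem 1]. For $q$ i.i.d. variables with values in an interval of length $B$ and empirical variance $\hat V$, with probability at least $1-3e^{-u}$ the sample mean is within $\sqrt{2\hat Vu/q}+3Bu/q$ of the mean.

Given the earlier rounds, the variables $(M_rv^{t-1})_j$ are i.i.d. with mean $v_j^{t-1}$. Taking $u=2\Lambda$, we find that with probability at least $1-C/p$, for all $t$ and $j$,
$$\big|[(\bar M-\mathrm{Id})v^{t-1}]_j\big|\le\sigma_j(Mv^{t-1})+\frac{C\Lambda}q\|v^{t-1}\|_X.\tag{7}$$

Let $\mathcal G_t$ be the event that (6) and (7) hold in rounds $1,\dots,t$. It depends only on those rounds. We show by induction that $|v^t|\le\theta^\natural$ on $\mathcal G_t$. This is clear for $t=0$.

If it holds for $t-1$, then $\|v^{t-1}\|_X\le k\vartheta$. Therefore
$$|\tilde\theta_j-\theta^\natural_j|\le\sigma_j(G)+2\delta+Ck\vartheta\Lambda/q\le W_j.\tag{8}$$
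If $j$ is kept, then $\theta_j^\natural>W_j\ge|v_j^t|$. Otherwise $v_j^t=\theta_j^\natural$. This completes the induction. In particular, $\operatorname{supp}(\theta^t)\subseteq\mathcal S$.

**Step 3: contraction.** Put $u^t=v^t-o^t$ and work on $\mathcal G_t$. If $j\in\mathcal S$ is kept, then $u_j^t=[(\mathrm{Id}-\bar M)u^{t-1}]_j$. If $j\in\mathcal S$ is discarded, then (8) and (6) give
$$\theta_j^\natural\le3W_j\le3\sigma_j(Mu^{t-1})+6\delta+\tfrac38\vartheta\le3\sigma_j(Mu^{t-1})+\tfrac12\theta_j^\natural .$$
In that case $|u_j^t|\le2\theta_j^\natural\le12\sigma_j(Mu^{t-1})$. Summing over $j$,
$$\|u^t\|_2^2\le\big\|[(\mathrm{Id}-\bar M)u^{t-1}]_{\mathcal S}\big\|_2^2+\frac{576\Lambda}{q^2}\sum_r\|(M_ru^{t-1})_{\mathcal S}\|_2^2.\tag{9}$$

By (4), the expectation of the right side of (9), given the earlier rounds, is at most $(Ck\Lambda/q)\|u^{t-1}\|_2^2$. The hypothesis on $m$ makes this factor at most $e^{-4}$. Since $\mathcal G_t\subseteq\mathcal G_{t-1}$, iteration gives
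$$\mathbb E\big[\|u^T\|_2^2\,1_{\mathcal G_T}\big]\le e^{-4T}\|\theta^\natural\|_2^2\le(mp)^{-4}pk^2\vartheta^2\le\vartheta^2/p^3 .$$

By Markov's inequality and (6), with probability at least $1-C/p$ the event $\mathcal G_T$ holds and $\|v^T\|_\infty\le\delta+\vartheta/p<\vartheta$. On this event no voxel of $\mathcal S$ is missed. □

### 5.5. Proof of Theorem 4.4

**Case (a).** It suffices to consider exact line integrals. Let $R=\lfloor k/(2\sqrt d)\rfloor$. The grid contains an array of $\lfloor N/R\rfloor^d$ disjoint cubes of side $R$, and a line meets at most $d\lfloor N/R\rfloor$ of them. Hence some cube $Q$ is met by a number $r$ of lines satisfying
$$\mathbb Er\le d\cdot ckN^{d-1}(2R/N)^{d-1}\le R^d/(32\pi^2).$$

Let $\theta^\natural=(\tau/k)x$, where $x$ vanishes outside $Q$ and has independent entries in $Q$. Each entry equals $0$ or $1$ with probability $1/4$ each. Otherwise it is drawn from the density $2\sin^2(\pi t)$ on $[1,2]$. Let $U$ be the set of voxels of this last kind. Every such object belongs to $\Theta(k)$.

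The density has Fisher information $4\pi^2$ for translation. By Cauchy–Schwarz, the derivative of the product density in a direction $z$ has $L^1$ norm at most $2\pi\|z\|_2$. Integrating along a segment gives, conditionally on $U$,
$$\mathrm{TV}\big(\mathrm{law}(x_U),\mathrm{law}(x_U-z)\big)\le\pi\|z\|_2.\tag{10}$$

Let $A$ be the matrix with rows $a_i^\top$, with subscripts selecting columns. For $j\in Q$, let $P$ be the orthogonal projector onto the row space of $A_{U\cup\{j\}}$, and put $\alpha_j=P_{jj}$. This number is independent of the event $\{j\in U\}$. Moreover, $\sum_{j\in U}\alpha_j=\operatorname{rank}A_U\le r$. It follows that $\sum_{j\in Q}\mathbb E\alpha_j\le2\mathbb Er$.

Condition on the lines, on a set $U$ not containing $j$, and on all entries outside $U\cup\{j\}$. If $\alpha_j\le1/2$, the vector $z=(\mathrm{Id}-P)e_j/(1-\alpha_j)$ satisfies
$$A_{U\cup\{j\}}z=0,\qquad z_j=1,\qquad\|z_U\|_2^2=\frac{\alpha_j}{1-\alpha_j}.$$
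Changing $x_j$ from $0$ to $1$ thus has the same effect on the data as replacing $x_U$ by $x_U-z_U$. By (10), the two data distributions are within $2\pi\sqrt{\alpha_j}$ in total variation. This bound is trivial when $\alpha_j>1/2$.

Consequently,
$$\mathbb E\big|(\hat{\mathcal S}\triangle\mathcal S)\cap Q\big|\ge\frac14\sum_{j\in Q}\big(1-2\pi\,\mathbb E\sqrt{\alpha_j}\big)\ge\frac{R^d}8 .$$
The same bound holds for some fixed object. The count is at most $R^d$, so it exceeds $R^d/16\ge|\mathcal S|/16$ with probability at least $1/16$.

**Case (b).** Let $\mathcal S$ be a uniform set of $s$ voxels, and let $\theta^\natural=(\tau/k)\mathbf 1_{\mathcal S}$. The centers of the voxels met by a line lie within $\sqrt d$ of the segment joining the first and last of these centers. There are at most $p^2$ such tubes, each containing at most $CN$ centers. A given tube contains at least $r$ points of $\mathcal S$ with probability at most $(eCNs/(pr))^r$. Hence
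$$\mathbb P\{\|\mathbf 1_{\mathcal S}\|_X>k\}\le p^22^{-k/\sqrt d}\qquad\text{if }k\ge Cs/N^{d-1}.\tag{11}$$
Under (b), this probability is at most $1/2$. As the prior, take the law of $\theta^\natural$ conditioned on $\|\mathbf 1_{\mathcal S}\|_X\le k$. It is supported on $\Theta(k)$.

Fix the design, and let $\bar\theta$ be the unconditioned mean of $\theta^\natural$. The second derivative of $e^{-x}$ is at most one on $[0,\infty)$, so
$$\mathrm{KL}(P_{\theta^\natural}\|P_{\bar\theta})\le\frac12\sum_iI_i\langle a_i,\theta^\natural-\bar\theta\rangle^2 .$$
Before conditioning, the entries of $\mathbf 1_{\mathcal S}$ are negatively correlated. Since $a_i\ge0$, we have $\operatorname{Var}\langle a_i,\mathbf 1_{\mathcal S}\rangle\le(s/p)\|a_i\|_2^2\le dNs/p$. Conditioning at most doubles the expected divergence. The mutual information $J$ between the object and the counts therefore satisfies
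$$J\le\frac{d\tau^2s}{k^2N^{d-1}}\sum_iI_i\le\frac s{16}\log\frac ps .$$

If $|\mathcal S'\triangle\mathcal S|\le s/2$, then $|\mathcal S'|\le3s/2$ and $|\mathcal S'\cap\mathcal S|\ge s/2$. For a fixed $\mathcal S'$, this has prior probability at most
$$2\cdot2^{3s/2}(s/p)^{s/2}\le(s/p)^{s/4},$$
because $s/p\le c$. Fano's inequality now gives
$$\mathbb P\{|\hat{\mathcal S}\triangle\mathcal S|\le s/2\}\le\frac{J+\log2}{(s/4)\log(p/s)}\le\frac12 .$$
Averaging over the design and selecting an object completes the proof. □

## 6. TECHNICAL SUPPLEMENTS

### 6.1. Proof of Lemma 5.1

We use the Fourier kernel $e^{-2\pi i\langle x,\xi\rangle}$. Polar coordinates give a constant $c_d>0$ such that, for non-negative or absolutely integrable integrands,
$$\int\!\!\int_{\omega^\perp}\psi(\xi)\,d\xi\,d\omega=c_d\int_{\mathbb R^d}\frac{\psi(\xi)}{|\xi|}\,d\xi.\tag{12}$$

Let $\phi(\xi)=\prod_r\sin(\pi\xi_r)/(\pi\xi_r)$, the Fourier transform of the centered unit cube. Choose a smooth, real, even function $\chi$, supported in $(-\frac34,\frac34)^d$, whose integer translates sum to one. The function $\phi$ does not vanish on this support. Define
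$$\Psi(\xi)=\frac{|\xi|\chi(\xi)}{c_d\,\phi(\xi)} .$$
Let $\kappa_\omega$ be the real, even function on $\omega^\perp$ with Fourier transform $\Psi|_{\omega^\perp}$. With $P_\omega$ the orthogonal projection onto $\omega^\perp$, set
$$b_j(\omega,x)=\kappa_\omega(x-P_\omega j).$$

Write $\hat v(\xi)=\sum_jv_je^{-2\pi i\langle j,\xi\rangle}$. As functions of $x\in\omega^\perp$, $\langle a,v\rangle$ and $\langle b,v\rangle$ have Fourier transforms $\phi\hat v$ and $\Psi\hat v$. Plancherel's theorem and (12) give
$$\int a_jb_l\,d\nu=\int\chi(\xi)e^{2\pi i\langle l-j,\xi\rangle}d\xi=1_{\{j=l\}},$$
$$\int\langle b,v\rangle^2d\nu\le C\int_{[-1,1]^d}|\hat v|^2d\xi\le C\|v\|_2^2 .$$
These are (a) and (b).

Next, split $\Psi$ smoothly into dyadic shells $|\xi|\asymp2^{-r}$, $r\ge-C$. Integration by parts in dimension $d-1$ bounds the contribution of shell $r$ to $\kappa_\omega(x)$ by $C2^{-rd}(1+2^{-r}|x|)^{-d-1}$. Summing over $r$ gives
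$$|\kappa_\omega(x)|\le C(1+|x|)^{-d},$$
uniformly in $\omega$. This bound is summable over any translate of $\Gamma_\omega$, which proves (d).

Finally, replace each center $j$ by an integral over $Q_j$, and integrate first along $\omega$. This gives
$$\sum_j\frac{|v_j|}{(1+|x-P_\omega j|)^d}\le C\int_{\omega^\perp}\frac{\langle a(\omega,x'),|v|\rangle}{(1+|x-x'|)^d}\,dx'\le C\|v\|_X,\tag{13}$$
and (c) follows. □

### 6.2. Proof of Lemma 5.2

**Sparse vectors.** We use the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1] in the following form. Suppose a class of sets has at most $\Pi$ traces on any $2n$ points. Then, with probability at least $1-\beta$, all its members satisfy
$$P(E)\le2P_n(E)+4n^{-1}\log(4\Pi/\beta).$$

Consider the sets $\{\ell:|\langle a(\ell),u\rangle|>t\}$, where $t>0$ and $u$ has at most $r$ non-zero entries. Each is defined by a union of two half-spaces in $r$ coordinates. Sauer's lemma gives $\Pi\le p^r(2n+1)^{2r+2}$.

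Take $\beta=p^{-2}$ and a union bound over $1\le r\le p$. With probability at least $1-1/p$, for all $u$ and all $t>0$,
$$\nu\{|\langle a,u\rangle|>t\}\le2\nu_n\{|\langle a,u\rangle|>t\}+\frac{C\Lambda}m|\operatorname{supp}(u)|.\tag{14}$$
The rest of the proof takes place on this event.

**Sparsification.** Fix $v$ as in the lemma, and write $g(\ell)=\langle a(\ell),v\rangle$. For $0<t\le\sqrt d\|v\|_1$, put
$$\delta=\frac{t^2}{9\sqrt d\,(t+\tau)\log(4n)}\le\|v\|_1 .$$
Define a random vector $u$ with independent entries. If $|v_j|\ge\delta$, let $u_j=v_j$. Otherwise, let $u_j=\delta\operatorname{sign}(v_j)$ with probability $|v_j|/\delta$, and $u_j=0$ with the remaining probability. Then $\mathbb Eu=v$ and $\mathbb E|\operatorname{supp}(u)|\le\|v\|_1/\delta$.

For a fixed line, the summands of $\langle a,u-v\rangle$ are bounded by $\sqrt d\,\delta$. Their total variance is at most
$$\sqrt d\,\delta\langle a,|v|\rangle=\sqrt d\,\delta\big(g+2\langle a,v_-\rangle\big)\le\sqrt d\,\delta(|g|+2\tau).$$
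With $t'=\max\{t,|g|/4\}$, Bernstein's inequality gives
$$\mathbb P\{|\langle a,u-v\rangle|>t'\}\le2\exp\Big(-\frac{t'^2}{9\sqrt d\,\delta(t'+\tau)}\Big)\le\frac1{2n}.$$

The event $|\langle a,u\rangle|>2t$ therefore has probability at least $1/2$ when $|g|>4t$, and at most $1/(2n)$ when $|g|\le t$. Apply (14) at level $2t$ and average over $u$. Since $\nu_n$ has mass $n/m$ and $\delta\le\|v\|_1$,
$$\nu\{|g|>4t\}\le4\nu_n\{|g|>t\}+\frac{C\Lambda^2\|v\|_1}{m}\cdot\frac{t+\tau}{t^2}.\tag{15}$$

**Integration over levels.** We have
$$\int\Phi(g)\,d\nu\le16\int\Phi(g/4)\,d\nu=16\int_0^\infty\Phi'(t)\,\nu\{|g|>4t\}\,dt .$$
The integrand vanishes for $t>\sqrt d\|v\|_1$. For $t\le1/m$, Markov's inequality and $\int|g|\,d\nu\le\|v\|_1$ bound it by $\|v\|_1/2$.

On the remaining range, use (15) and $\Phi'(t)(t+\tau)/t^2\le C/t$. The integral of $1/t$ over that range is at most $C\Lambda$, since $\|v\|_1\le4\tau p$. Hence
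$$\int\Phi(g)\,d\nu\le64\int\Phi(g)\,d\nu_n+\frac{C\Lambda^3}m\|v\|_1.\tag{16}$$

**Inversion.** Lemma 5.1(a) gives
$$\|v_-\|_2^2=-\langle v_-,v\rangle=-\int\langle b,v_-\rangle g\,d\nu .$$
On $\{|g|\le1\}$, use Cauchy–Schwarz and Lemma 5.1(b). Elsewhere, use $|\langle b,v_-\rangle|\le C\tau$. We obtain
$$\|v_-\|_2^2\le C\|v_-\|_2\Big(\int\Phi(g)\,d\nu\Big)^{1/2}+C\int\Phi(g)\,d\nu .$$
Thus $\|v_-\|_2^2\le C\int\Phi(g)\,d\nu$, and (16) finishes the proof. □

### 6.3. Proof of Lemma 5.3

Lemma 5.1(a) gives $\mathbb EM=\mathrm{Id}$. Part (d) gives $\|Mv\|_\infty\le C\|v\|_X$, $|M_{jl}|\le C$, and $\sum_{l\in\mathcal S}|M_{jl}|\le Ck$. Hence $\|M_{j,\mathcal S}\|_2^2\le Ck$.

To prove (4), fix $\omega$. Put $g(x)=\langle a(\omega,x),v\rangle$ and
$$\mu=h^{d-1}\sum_{x\in\Gamma_\omega+x_0}g(x)\delta_x,\qquad G=\kappa_\omega*\mu .$$
Then $(Mv)_j=G(P_\omega j)$.

The Fourier transform of $G$ is supported in the ball of radius $\frac34\sqrt d$. So $G=G*\varphi$ for a fixed radial Schwartz function $\varphi$, and Cauchy–Schwarz gives $G^2\le C\,G^2*|\varphi|$. Applying (13) to $\mathbf 1_{\mathcal S}$,
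$$\|(Mv)_{\mathcal S}\|_2^2\le Ck\|G\|_{L^2}^2 .$$

For fixed $\xi$, the function $x_0\mapsto\hat\mu(\xi)$ is $\Gamma_\omega$-periodic. Its Fourier coefficients are $\hat g(\xi+z)$, where $z$ ranges over the dual lattice. Parseval's identity gives
$$\mathbb E_{x_0}\|G\|_{L^2}^2=\int_{\omega^\perp}|\hat g(\xi)|^2\sum_z\Psi(\xi-z)^2\,d\xi .$$
The sum is uniformly bounded. The dual lattice has spacing $\sqrt d$, so only $z=0$ contributes when $|\xi|\le\sqrt d/4$. The sum is therefore at most $C|\xi|$ everywhere. Averaging over $\omega$ with (12),
$$\mathbb E\|G\|_{L^2}^2\le C\int_{\mathbb R^d}|\phi\hat v|^2d\xi=C\|v\|_2^2 .$$
This proves (4).

For the transpose, Cauchy–Schwarz gives
$$\|(M^\top v)_{\mathcal S}\|_2^2\le Kk\,h^{d-1}\sum_{\ell\in V}\langle b(\ell),v\rangle^2 .$$
By Lemma 5.1(b), the right side has mean at most $Ck\|v\|_2^2$.

By Lemma 5.1(c) and (d), all absolute row and column sums of $M_{\mathcal S,\mathcal S}$ and $F$ are at most $Ck$. Hence so are their spectral norms. Also $\|\mathbb EF\|_2\le C$ by Lemma 5.1(b), and $F^2\preceq CkF$.

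We now use the matrix Bernstein inequality [18, Theorem 1.6]. Let $X_r$ be i.i.d. centered square matrices of order at most $p$, with $\|X_r\|_2\le B$ and with $\|\mathbb EX_rX_r^\top\|_2$ and $\|\mathbb EX_r^\top X_r\|_2$ at most $\sigma^2$. Then
$$\mathbb P\Big\{\Big\|\sum_{r=1}^qX_r\Big\|_2\ge t\Big\}\le2p\exp\Big(-\frac{t^2/2}{q\sigma^2+Bt/3}\Big).$$
This applies to $(M-\mathrm{Id})_{\mathcal S,\mathcal S}$ and to $F-\mathbb EF$, with $B,\sigma^2\le Ck$. Taking $t=q/2$ proves (5). □

### 6.4. Proof of Lemma 5.4

Let $y$ be Poisson with mean $\lambda\in[e^{-\tau}I,I]$. From $H(y)=\int_0^1(1-x^y)(1-x)^{-1}dx$ we get
$$\mathbb EH(y)=\int_0^\lambda\frac{1-e^{-t}}t\,dt=\log\lambda+c_E+\int_\lambda^\infty\frac{e^{-t}}t\,dt .$$
Clipping occurs with probability at most $2e^{-cI}$, and $|H(y)-H(\bar y)|\le y+2I+1$. By Cauchy–Schwarz,
$$|\mathbb E\varepsilon_\ell|\le CIe^{-cI}\le(nI)^{-1/2},$$
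where the last step uses $I\ge C\Lambda$. Hence $|\mathbb E\langle\beta,\varepsilon\rangle|\le\|\beta\|_2/\sqrt I$.

The map $y\mapsto H(\bar y)$ is $(C/I)$-Lipschitz, and its oscillation is at most $C$. Let $y'$ be an independent copy of $y$. Poisson tail bounds give
$$\mathbb P\{|H(\bar y)-H(\bar y')|>t\}\le4e^{-cIt^2}$$
for $t\le C$, and the left side vanishes for larger $t$. The independent variables $\varepsilon_\ell-\mathbb E\varepsilon_\ell$ are thus sub-Gaussian with variance proxy $C/I$. The tail bound for their weighted sum, together with the bound on its mean, proves the lemma. □
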